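\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Manifold Hypothesis for Arbitrary Distributions]{On the Manifold Hypothesis for Arbitrary Distributions: An Exact Criterion Using Osculating Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let data be drawn from a probability distribution $\mu$ on $\R^d$. Every finite dataset lies on a smooth submanifold, so the manifold hypothesis is really a statement about $\mu$. We give a necessary and sufficient condition for it, with no assumption on $\mu$. At every point, we collect the hypersurfaces which osculate the distribution. We then discard, in a bounded number of rounds, those which disagree with most neighboring points. What remains determines a linear space $T(x)$. We prove that $\mu$ is carried by countably many $k$-dimensional submanifolds if and only if $\dim T(x)\le k$ almost everywhere. This holds for every $k$ and for each of the classes $C^m$, $C^{m,\alpha}$, and $C^\infty$, so it solves the identification problem of geometric measure theory for these classes. We also determine how much osculating hyperspheres reveal when they are not compared. For data of dimensionality at least $k-1+\gamma$, they yield submanifolds of class $C^{1,\alpha}$ for all $\alpha<2\gamma/(1+\gamma)$, and this exponent is sharp for $k\ge2$. Finally, we show that hyperspheres through nearest neighbors can give the wrong answer, already in the plane.
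\end{abstract}

\maketitle

\section{Introduction}

Suppose data points arrive one after another from a fixed distribution. Is there a smooth submanifold which contains most of them, including those we have not seen yet? Can this be decided by looking only near each point? The manifold hypothesis asserts that such a submanifold exists. Fefferman, Mitter, and Narayanan \cite{FMN} test whether a distribution is close, in mean square, to a submanifold of prescribed volume and reach. Here, we ask when the distribution actually lies on submanifolds.

Ghojogh, Karray, and Crowley \cite{GKC} approach the hypothesis through osculating hyperspheres. They fit a hypersphere to each point of a finite dataset and its nearest neighbors, join caps of these hyperspheres into a hypersurface, and descend to lower dimensionalities in a pyramid. They suggest that the radii of the hyperspheres distinguish structured data from noise, and they leave out-of-sample data as future work. This paper finds the exact form of that suggestion.

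In geometric measure theory, the task is an instance of the \emph{identification problem} \cite{Bad}: given a family of sets, find a pointwise test which separates the part of a measure carried by the family from the part singular to it. For arbitrary Radon measures, Badger and Schul \cite{BS} solved it for rectifiable curves, and Badger and Naples \cite{BN} solved it for Lipschitz graphs. For smoother submanifolds, there are criteria and sufficient conditions due to Anzellotti and Serapioni \cite{AS}, Kolasi\'nski \cite{Kol}, Santilli \cite{San}, Ghinassi \cite{Ghi}, and Del Nin and Idu \cite{DI}. Their hypotheses tie the measure to $k$-dimensional Hausdorff measure. A distribution of data need not be of that kind. It may be fractal, may look lower-dimensional over long ranges of scales, and may fail every doubling condition. To our knowledge, no criterion for higher order smoothness was known in this generality.

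Theorems \ref{thm_main} and \ref{thm_smooth} give such a criterion for every measure, every dimensionality, and every order of smoothness. It differs from the test of \cite{GKC} in two ways. Neighbors are taken from balls which may be off-center, and the osculating objects at neighboring points are compared repeatedly. We prove that neither change can be omitted. Theorem \ref{thm_sharp} gives the sharp smoothness which survives without the comparison.

Several of our tools are borrowed. The repeated comparison is a measure-theoretic version of the refinement of Glaeser \cite{Gla}, developed for closed sets in \cite{BMP,Fef} and for manifolds in \cite{ON}. Initial exponents go back to Hironaka \cite{Hir}. Comparing two points through a common neighbor is classical for Lebesgue measure \cite[3.1.8]{Fed}, and the density theorem for off-center balls is due to Morse \cite{Mor}.

Section \ref{sec_def} fixes the definitions. Section \ref{sec_main} states and proves the criterion, and Section \ref{sec_example} computes it on an example. Section \ref{sec_char} treats infinite smoothness and graphs. Section \ref{sec_pyramid} derives the pyramid and the behavior of large datasets. Section \ref{sec_disc} determines what hyperspheres alone can detect, and Section \ref{sec_concl} concludes.

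\section{Definitions and Background}\label{sec_def}

Throughout, $\mu$ is a Borel probability measure on $\R^d$, where $d\ge2$. Unless stated otherwise, the points $x,y$ range over its support, and ``almost every'' (a.e.) refers to $\mu$. The criterion is local, so Radon measures are covered by restricting them to large open balls. The balls $B(z,r)$ are closed.

\subsection{Smoothness and Submanifolds}

Fix an integer $m\ge1$ and $\alpha\in[0,1]$, and put $s=m+\alpha$. A function is of class $C^{m,\alpha}$ if it is $C^m$ and, when $\alpha>0$, its derivatives of order $m$ are locally $\alpha$-H\"older. Thus $C^{m,0}=C^m$.

\begin{definition}[Submanifold]
A set $M\subseteq\R^d$ is a $k$-dimensional $C^{m,\alpha}$ submanifold if, near each of its points, it is the common zero set of $d-k$ functions of class $C^{m,\alpha}$ with linearly independent gradients. It need not be closed or connected. The class $C^\infty$ is defined likewise.
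\end{definition}

Let $\cP$ be the space of real polynomials of degree at most $m$ in $\xi=(\xi_1,\dots,\xi_d)$. Let $J_xF\in\cP$ be the Taylor polynomial of $F$ at $x$. For $R\in\cP$ and $x\ne y$, put
\[
\|R\|_{x,y}:=\max_{|\beta|\le m}|\partial^\beta R(y)|\,|x-y|^{|\beta|-s}.
\]
If $F\in C^{m,\alpha}$, Taylor's theorem shows that, as $y\to x$,
\begin{equation}\label{eq_taylor}
\|J_xF-J_yF\|_{x,y}=
\begin{cases}O(1)&\text{if }\alpha>0,\\ o(1)&\text{if }\alpha=0.\end{cases}
\end{equation}

\begin{definition}[Whitney field]
A $C^{m,\alpha}$ Whitney field on a compact set $E$ is a bounded family $(P_x)_{x\in E}$ in $\cP$ such that $\|P_x-P_y\|_{x,y}$ is bounded if $\alpha>0$, and tends to zero uniformly as $|x-y|\to0$ if $\alpha=0$.
\end{definition}

\begin{lemma}[Whitney extension theorem {\cite{Whi34}, \cite[Chapter VI]{Ste}}]\label{lem_whitney}
For every $C^{m,\alpha}$ Whitney field on $E$, there is $F\in C^{m,\alpha}(\R^d)$ with $J_xF=P_x$ on $E$. If a $C^m$ Whitney field $(P^m_x)$ on $E$ is given for every $m$, and $P^m_x$ is always the Taylor polynomial of degree $m$ of $P^{m+1}_x$ at $x$, then one $C^\infty$ function extends all of these fields.
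\end{lemma}

\subsection{Windows and Density}

\begin{definition}[Window, thin set, and small function]
A \emph{window} at $x$ is a ball $B(z,r)$ with $z\in\R^d$, $r>0$, and $|z-x|\le r/2$. A Borel set $A$ is \emph{thin} at $x$ if
\[
\lim_{\rho\to0}\ \sup\Big\{\frac{\mu(A\cap B)}{\mu(B)}\ :\ B\text{ is a window at }x\text{ of radius less than }\rho\Big\}=0 .
\]
A Borel function $g\ge0$ is \emph{small} at $x$ if $\{g>\lambda\}$ is thin at $x$ for some $\lambda>0$ when $\alpha>0$, and for every $\lambda>0$ when $\alpha=0$. Expressions which are defined only for $y\ne x$ are given the value zero at $y=x$.
\end{definition}

The supremum does not change if we use only windows with rational center and radius, because every window is a limit of slightly larger such windows. This makes the sets defined below Borel.

\begin{lemma}[Morse density theorem {\cite{Mor}, \cite[Section 1.2]{FL}}]\label{lem_morse}
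For every Borel set $A$, the complement of $A$ is thin at almost every point of $A$.
\end{lemma}

Morse's theorem applies because a window of radius $r$ at $x$ is convex, contains $B(x,r/2)$, and is contained in $B(x,3r/2)$. It requires no doubling condition.

\subsection{Manifold Hypothesis}

\begin{definition}[Manifold hypothesis for a distribution]
The measure $\mu$ satisfies the manifold hypothesis with dimensionality $k$, in a given smoothness class, if countably many $k$-dimensional submanifolds of that class cover almost all of $\R^d$.
\end{definition}

By Corollary \ref{cor_pyramid} below, this is equivalent to the following statement. For every $\varepsilon>0$, a single submanifold contains a new data point with probability greater than $1-\varepsilon$.

\section{Submanifold Fitting}\label{sec_main}

\subsection{Main Idea}

Consider first the class $C^{1,1}$, that is, locally bounded curvature. For a unit vector $\nu$, the two hyperspheres of radius $R$ with centers $x\pm R\nu$ touch at $x$. A point $y$ lies inside neither of them exactly when
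\[
|\nu\cdot(y-x)|\le |y-x|^2/(2R).
\]
In the first round, we keep the directions $\nu$ for which the interiors of two such hyperspheres are thin at $x$. These are the candidates for a normal vector. Caps with these normals need not fit together. Hence, in each later round, we keep a candidate at $x$ only if most nearby points have a candidate close to it. For higher smoothness, polynomials take the place of normal vectors.

The proof has three steps. First, the rounds stop after a bounded time. Second, a linear projection selects one candidate at each point, and the selected candidate agrees with those of most neighbors. Third, two close points share a window, and hence a neighbor with which both agree. After a set of small measure is removed, all pairs agree, and Lemma \ref{lem_whitney} glues the caps.

\subsection{Fitting Osculating Hypersurfaces}

\begin{definition}[Bundle and refinement]
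A \emph{bundle} is a Borel map $x\mapsto G(x)$ into the linear subspaces of $\cP$ such that every $P\in G(x)$ satisfies $P(x)=0$ and $J_x(SP)\in G(x)$ for all polynomials $S$. Its \emph{refinement} is
\[
G'(x):=\Big\{P\in G(x)\ :\ y\mapsto\inf_{Q\in G(y)}\|P-Q\|_{x,y}\text{ is small at }x\Big\}.
\]
A bundle is \emph{stable} if $G'=G$ almost everywhere.
\end{definition}

\begin{definition}[Tangent space of a distribution]
Let $H_0(x):=\{P\in\cP:P(x)=0\}$ and $H_{\ell+1}:=H_\ell'$. Put
\[
N_\ell(x):=\{\nabla P(x):P\in H_\ell(x)\},\qquad T_\ell(x):=N_\ell(x)^\perp .
\]
With $D:=\dim\cP-1$, we write $H$, $N$, and $T$ for $H_D$, $N_D$, and $T_D$. These depend on the class $C^{m,\alpha}$.
\end{definition}

The first round keeps the polynomials for which $|P(y)|/|y-x|^s$ is small at $x$. For $m=1$, we have $D=d$, and the definition reads
\begin{equation}\label{eq_m1}
\begin{aligned}
N_1(x)&=\{\nu\in\R^d:\ |\nu\cdot(y-x)|/|y-x|^{1+\alpha}\text{ is small at }x\},\\
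N_{\ell+1}(x)&=\{\nu\in N_\ell(x):\ \dist(\nu,N_\ell(y))/|y-x|^{\alpha}\text{ is small at }x\},\qquad \ell\ge1 .
\end{aligned}
\end{equation}

\begin{theorem}[The criterion]\label{thm_main}
Let $\mu$ be any Borel probability measure on $\R^d$, and let $S_k:=\{x:\dim T(x)\le k\}$.
\begin{enumerate}
\item[(a)] If $M$ is a $C^{m,\alpha}$ submanifold, then $T(x)\subseteq T_xM$ for almost every $x\in M$.
\item[(b)] For every $\varepsilon>0$, there are a compact set $E$ with $\mu(E)>1-\varepsilon$ and compactly supported $F_1,\dots,F_d\in C^{m,\alpha}(\R^d)$ with the following properties. They vanish on $E$, and at every $x\in E$, the first $\dim N(x)$ of their gradients form a basis of $N(x)$.
\item[(c)] For $0\le k\le d-1$, countably many $k$-dimensional $C^{m,\alpha}$ submanifolds cover almost all of $S_k$, while $\mu(M\setminus S_k)=0$ for every such submanifold $M$.
\end{enumerate}
In particular, the manifold hypothesis holds with dimensionality $k$ in the class $C^{m,\alpha}$ if and only if $\dim T(x)\le k$ almost everywhere.
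\end{theorem}

\begin{lemma}[Properties of refinement]\label{lem_refine}
\
\begin{enumerate}
\item[(i)] The refinement of a bundle is a bundle.
\item[(ii)] If $G_1\subseteq G_2$ a.e.\ on a Borel set $A$, then $G_1'\subseteq G_2'$ a.e.\ on $A$.
\item[(iii)] The bundle $H$ is stable, and it contains every stable bundle almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The distance to $G(y)$ is a seminorm, and a finite union of thin sets is thin. Hence $G'(x)$ is a linear space. Let $P\in G'(x)$, let $S$ be a polynomial, and let $Q\in G(y)$ with $0<|x-y|\le1$. Taylor's theorem and the product rule give
\begin{align*}
\|J_x(SP)-J_y(SQ)\|_{x,y}
&\le\|J_x(SP)-J_y(SP)\|_{x,y}+\|J_y(S(P-Q))\|_{x,y}\\
&\le C|x-y|^{1-\alpha}+C\|P-Q\|_{x,y},
\end{align*}
where $C$ is independent of $y$ and $Q$. As $J_y(SQ)\in G(y)$, we get $J_x(SP)\in G'(x)$.

Using rational windows, we see that $\{(x,P):P\in G'(x)\}$ is Borel. Its sections are $\sigma$-compact. By the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kec}, the set $\{x:G'(x)\cap U\neq\varnothing\}$ is Borel for every open $U\subseteq\cP$. Thus $G'$ is a Borel map.

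(ii) Let $A_0$ be the part of $A$ on which $G_1\subseteq G_2$. The inclusion $G_1'(x)\subseteq G_2'(x)$ holds at every $x\in A_0$ at which the complement of $A_0$ is thin. Lemma \ref{lem_morse} applies.

(iii) Since $\dim H_0(x)=D$, every $x$ satisfies $H_\ell(x)=H_{\ell+1}(x)$ for some $\ell\le D$. By (ii), we have $H_{\ell+1}=H_{\ell+2}$ a.e.\ on the set where $H_\ell=H_{\ell+1}$. Hence $H_D=H_{D+1}$ a.e. If $G$ is stable, then $G\subseteq H_0$, and (ii) gives $G\subseteq H_\ell$ a.e.\ by induction.
\end{proof}

\begin{lemma}[True hypersurfaces survive]\label{lem_survive}
Let $F$ be of class $C^{m,\alpha}$ on an open set. If $G$ is a bundle and $J_xF\in G(x)$ on a Borel set $A$, then $J_xF\in G'(x)$ a.e.\ on $A$. In particular, $J_xF\in H(x)$ a.e.\ on $\{F=0\}$.
\end{lemma}

\begin{proof}
For $y\in A$, take $Q=J_yF$, and use \eqref{eq_taylor} and Lemma \ref{lem_morse}. The last statement follows by induction, starting from $H_0$.
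\end{proof}

\subsection{Selecting the Caps}\label{sec_select}

Order the multi-indices first by degree and then lexicographically. The \emph{initial exponent} at $x$ of a nonzero $P\in\cP$ is the least $\beta$ with $\partial^\beta P(x)\ne0$. For a bundle $G$, let $\cA(x)$ be the set of initial exponents of the nonzero members of $G(x)$. Gaussian elimination shows that $\cA(x)$ has $\dim G(x)$ elements and is a Borel function of $x$. Fix one of its finitely many values $\cA$, and put
\[
X_\cA:=\{x:\cA(x)=\cA\},\qquad V:=\Span\{\xi^\beta:|\beta|\le m,\ \beta\notin\cA\}.
\]
The space $V$ is the same at all points of $X_\cA$. This is what makes the selection consistent.

\begin{lemma}[Selection]\label{lem_select}
For $x\in X_\cA$, we have $\cP=G(x)\oplus V$. Let $\Pi_x$ be the projection onto $G(x)$ along $V$. There is a finite Borel function $\Lambda$ on $X_\cA$ such that, for all $P\in\cP$ and $x,y\in X_\cA$ with $0<|x-y|\le1$,
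\begin{equation}\label{eq_select}
\|\Pi_xP-\Pi_yP\|_{x,y}\le\Lambda(y)\inf_{Q\in G(y)}\|\Pi_xP-Q\|_{x,y}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $Q\in G(x)$ has initial exponent $\beta$ and $|\beta+\beta'|\le m$. Then $J_x((\xi-x)^{\beta'}Q)$ belongs to $G(x)$ and has initial exponent $\beta+\beta'$. Hence the complement of $\cA$ is closed under decreasing a coordinate. By the binomial theorem, for every $x$,
\begin{equation}\label{eq_V}
V=\Span\{(\xi-x)^\beta:|\beta|\le m,\ \beta\notin\cA\}.
\end{equation}
A nonzero member of $V$ therefore has its initial exponent outside $\cA$. So $G(x)\cap V=0$, and counting dimensions gives the direct sum.

For $\beta\in\cA$, write
\[
\Pi_y\big[(\xi-y)^\beta\big]=(\xi-y)^\beta+\sum_{\beta'\notin\cA}c_{\beta\beta'}(y)\,(\xi-y)^{\beta'} .
\]
The initial exponent of this polynomial belongs to $\cA$, so it is $\beta$. Hence $c_{\beta\beta'}(y)=0$ whenever $|\beta'|<|\beta|$. For the remaining terms, $|x-y|^{|\beta'|}\le|x-y|^{|\beta|}$. It follows that
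\[
\|(I-\Pi_y)R\|_{x,y}\le\Lambda(y)\|R\|_{x,y}\quad\text{for all }R\in\cP,
\]
where $\Lambda(y):=C_{d,m}\big(1+\max|c_{\beta\beta'}(y)|\big)$. Finally, $\Pi_xP-\Pi_yP\in V$. Thus, for every $Q\in G(y)$, we have $\Pi_xP-\Pi_yP=(I-\Pi_y)(\Pi_xP-Q)$. This proves \eqref{eq_select}.
\end{proof}

\subsection{Gluing the Caps}

\begin{lemma}[Gluing]\label{lem_glue}
Let $G$ be stable, $P\in\cP$, and $\varepsilon>0$. There is a compact set $E\subseteq X_\cA$ with $\mu(X_\cA\setminus E)<\varepsilon$ on which $P_x:=\Pi_xP$ is a $C^{m,\alpha}$ Whitney field.
\end{lemma}

\begin{proof}
Choose a Borel set $Y\subseteq X_\cA$ with $\mu(X_\cA\setminus Y)<\varepsilon/3$ on which $\Lambda$ and $P_x$ are bounded. For $x\in Y$, put $g_x(y):=\|P_x-P_y\|_{x,y}$ if $y\in Y$, and $g_x(y):=\infty$ otherwise. By stability, \eqref{eq_select}, and Lemma \ref{lem_morse}, the function $g_x$ is small at $x$ for a.e.\ $x\in Y$.

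Let $Y(\lambda,\rho)$ consist of the points $x\in Y$ for which $\{g_x>\lambda\}$ has at most one third of the mass of every window at $x$ of radius less than $\rho$. Take $x,x'\in Y(\lambda,\rho)$ with $0<\delta:=|x-x'|<\rho$. The ball of radius $\delta$ around their midpoint is a window at both points. It therefore contains a point $y$ with $g_x(y)\le\lambda$ and $g_{x'}(y)\le\lambda$. This point is within $2\delta$ of $x$ and $x'$, so
\[
|\partial^\beta(P_x-P_{x'})(y)|\le2\lambda(2\delta)^{s-|\beta|},\qquad|\beta|\le m .
\]
Expanding $P_x-P_{x'}$ around $y$ gives
\begin{equation}\label{eq_pair}
\|P_x-P_{x'}\|_{x,x'}\le C_{d,m}\,\lambda .
\end{equation}

If $\alpha>0$, the sets $Y(i,1/i)$ increase to almost all of $Y$. Let $Y^*$ be one of them with $\mu(Y\setminus Y^*)<\varepsilon/3$. If $\alpha=0$, choose $\rho_i>0$ such that $\mu(Y\setminus Y(1/i,\rho_i))<2^{-i}\varepsilon/3$, and put $Y^*:=\bigcap_{i\ge1}Y(1/i,\rho_i)$. In both cases, \eqref{eq_pair} shows that $(P_x)$ is a Whitney field on every compact subset of $Y^*$. Take such a subset $E$ with $\mu(Y^*\setminus E)<\varepsilon/3$.
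\end{proof}

\subsection{The Embedded Submanifolds}

\begin{proof}[Proof of Theorem \ref{thm_main}]
(a) Cover $M$ by countably many open sets in which it has defining functions. By Lemma \ref{lem_survive}, their gradients belong to $N(x)$ for a.e.\ $x\in M$. These gradients span $(T_xM)^\perp$.

(b) Apply Section \ref{sec_select} to the stable bundle $H$. Fix $\cA$, and let $\xi_{i_1},\dots,\xi_{i_c}$ be the monomials of degree one whose exponents lie in $\cA$. Since $0\notin\cA$, the members of $H(x)$ with zero gradient at $x$ form a subspace of codimension $c$. Hence $c=\dim N(x)$ on $X_\cA$. By \eqref{eq_V}, we have $\partial_{i_b}(\Pi_x\xi_{i_a})(x)=\delta_{ab}$. So the gradients at $x$ of $\Pi_x\xi_{i_1},\dots,\Pi_x\xi_{i_c}$ form a basis of $N(x)$.

Lemmas \ref{lem_glue} and \ref{lem_whitney} give a compact set $E_\cA\subseteq X_\cA$, omitting arbitrarily little mass, and functions $F_{\cA,a}\in C^{m,\alpha}(\R^d)$ with $J_xF_{\cA,a}=\Pi_x\xi_{i_a}$ on $E_\cA$. They vanish on $E_\cA$. Put $F_{\cA,a}:=0$ for $a>c$. The finitely many sets $E_\cA$ are disjoint. Choose smooth functions $\chi_\cA$ with disjoint compact supports and with $\chi_\cA=1$ near $E_\cA$. Then $E:=\bigcup_\cA E_\cA$ and $F_a:=\sum_\cA\chi_\cA F_{\cA,a}$ are as required.

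(c) With the functions from (b), the set
\begin{equation}\label{eq_Mk}
M_k:=\{z\in\R^d:F_1(z)=\dots=F_{d-k}(z)=0,\ \nabla F_1(z),\dots,\nabla F_{d-k}(z)\text{ independent}\}
\end{equation}
is a $k$-dimensional submanifold, possibly empty, which contains $E\cap S_k$. Letting $\varepsilon$ tend to zero proves the first assertion. The second follows from (a).
\end{proof}

\begin{remark}
In the class $C^1$, one round is enough. By Lusin's theorem, $N_1$ is continuous on compact sets of nearly full measure. Hence \eqref{eq_m1} and Lemma \ref{lem_morse} give $N_2=N_1$ almost everywhere.
\end{remark}

\section{An Example}\label{sec_example}

For $m=1$, the criterion uses $d$ rounds. When $\alpha>0$, the following example needs $d-1$ of them.

\begin{proposition}[On the number of rounds]\label{prop_rounds}
For $d\ge3$, there is a measure $\mu$ such that, in every class $C^{1,\alpha}$ with $\alpha>0$,
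\[
\dim T_\ell(x)=\ell+1\qquad\text{for all $x$ and }1\le\ell\le d-1 .
\]
Thus a nonzero normal survives $d-2$ rounds at every point, although every $C^{1,\alpha}$ hypersurface has measure zero.
\end{proposition}

\begin{proof}
Let $r_1=1/100$, and choose $r_j$ so that $\theta_j:=r_j^{1/j}$ satisfies $\theta_{j+1}\le r_j^2$. Let $t_j$ run periodically through $1,\dots,d-1$. Given independent fair bits $\epsilon_j\in\{0,1\}$, start with the standard orthonormal frame $(e_1,\dots,e_d)$ and do the following at stage $j$.
\begin{itemize}
\item If $t_j=1$, let $v_j$ be the current $e_2$, and keep the frame.
\item If $t_j\ge2$, let $v_j$ be the current $e_1$, and rotate the frame by the angle $\epsilon_j\theta_j$ in the plane of the current $e_{t_j}$ and $e_{t_j+1}$.
\end{itemize}
Let $\mu$ be the law of $x=\sum_j\epsilon_jr_jv_j$. The frames converge to a frame $(e_i(x))$, which is within $O(r_j^2)$ of the frame after stage $j$.

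Suppose that the bits of $x$ and $y$ first differ at stage $j$. Then $y-x=\pm r_je_i(x)+O(r_j^2)$, where $i=2$ if $t_j=1$ and $i=1$ otherwise. Such points $y$ make up half of the mass of $B(x,2r_j)$. By \eqref{eq_m1}, we get $N_1(x)=\Span(e_3(x),\dots,e_d(x))$.

Assume that $\ell\le d-2$ and $N_\ell=\Span(e_{\ell+2},\dots,e_d)$ everywhere. The rotation at stage $j$ preserves the corresponding span unless $t_j=\ell+1$. Hence, for $\nu\in N_\ell(x)$ and $y$ as above,
\[
\dist(\nu,N_\ell(y))=
\begin{cases}|\nu\cdot e_{\ell+2}(x)|\sin\theta_j+O(r_j^2)&\text{if }t_j=\ell+1,\\ O(r_j^2)&\text{otherwise.}\end{cases}
\]
As $\theta_j/r_j^\alpha\to\infty$, the vector $\nu$ survives exactly when $\nu\perp e_{\ell+2}(x)$. This completes the induction. In particular $T(x)=\R^d$, and Theorem \ref{thm_main} gives the last assertion.
\end{proof}

\section{Further Characteristics of the Fitted Submanifolds}\label{sec_char}

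In this section, a superscript $m$ indicates that an object is formed in the class $C^m$. Put $N^\infty(x):=\bigcap_mN^m(x)$ and $T^\infty(x):=N^\infty(x)^\perp$.

\begin{theorem}[On infinite smoothness]\label{thm_smooth}
Theorem \ref{thm_main} holds in the class $C^\infty$, with $N^\infty$ and $T^\infty$ in place of $N$ and $T$. Moreover, $\mu$ satisfies the manifold hypothesis with dimensionality $k$ in the class $C^\infty$ if and only if it does so in every class $C^m$.
\end{theorem}

\begin{proof}
Part (a) follows from the case of finite $m$, and (c) follows from (a) and (b) as before. We prove (b).

Apply Lemmas \ref{lem_glue} and \ref{lem_whitney} to a basis of $\cP^p$. This shows the following.
\begin{itemize}
\item[$(*)$] Almost all of $\R^d$ is covered by countably many compact sets, on each of which $H^p(x)$ is spanned by the Taylor polynomials of finitely many $C^p$ functions vanishing on that set.
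\end{itemize}
By $(*)$ and Lemma \ref{lem_survive}, we have $J^p_xH^{p+1}(x)\subseteq H^p(x)$ for all $p$, outside a Borel null set. Hence the spaces $N^p(x)$ decrease with $p$, and so do the spaces $J_x^mH^p(x)$ for $p\ge m$. Let $G^m(x)$ be the eventual value of the latter, and put $G^m:=0$ on the null set. Then $G^m$ is a bundle and $J^m_xG^{m+1}(x)=G^m(x)$. For a.e.\ $x$, the gradients at $x$ of the members of $G^m(x)$ form $N^\infty(x)$.

Each $G^m$ is stable in the class $C^m$. Indeed, intersect the set where $G^m(x)=J^m_xH^p(x)$ with one of the compact sets in $(*)$. On this intersection, $G^m$ is spanned by the Taylor polynomials of finitely many fixed functions, so Lemma \ref{lem_survive} applies.

Our order on multi-indices begins with the degree. Therefore, the initial exponents of $G^m(x)$ are those initial exponents of $G^{m+1}(x)$ which have degree at most $m$. Their union over $m$ is a subset $\cA^\infty(x)$ of $\mathbb N^d$ which is closed under increasing a coordinate. Such a set is determined by its finitely many minimal elements (Dickson's lemma). So $\cA^\infty$ takes only countably many values.

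Fix one value, and a coordinate $\xi_i$ whose exponent belongs to it. Put $P^m_x:=\Pi^m_x\xi_i$. The map $J^m_x$ sends $G^{m+1}(x)$ into $G^m(x)$, sends $V^{m+1}$ into $V^m$ by \eqref{eq_V}, and fixes $\xi_i$. Hence $J^m_xP_x^{m+1}=P^m_x$. Apply Lemma \ref{lem_glue} to $G^m$ with error $2^{-m}\varepsilon'$, and intersect the resulting compact sets. By Lemma \ref{lem_whitney}, a single $C^\infty$ function extends all the fields $(P^m_x)$ on the intersection. Keep finitely many values of $\cA^\infty$ which carry mass greater than $1-\varepsilon/2$, take $\varepsilon'$ small, and finish as in Theorem \ref{thm_main}(b).

The last assertion holds because $\dim T^\infty=\sup_m\dim T^m$ almost everywhere.
\end{proof}

For Lebesgue measure, the functions which agree with smooth functions on large sets were characterized by Whitney \cite{Whi51} and by Liu and Tai \cite{LT}. We obtain a characterization for every measure.

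\begin{corollary}[On graphs]
Let $\sigma$ be a Borel probability measure on $\R^{d-1}$, let $f:\R^{d-1}\to\R$ be Borel, and let $\mu$ be the image of $\sigma$ under $u\mapsto(u,f(u))$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $f_1,f_2,\ldots\in C^{m,\alpha}(\R^{d-1})$ with $\sigma\big(\bigcup_i\{f=f_i\}\big)=1$.
\item[(ii)] For almost every $x$, the space $T(x)$ does not contain $(0,\dots,0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm_main}(a), applied to the graphs of the $f_i$, shows that (i) implies (ii). Conversely, under (ii), at almost every $x\in E$ some function of Theorem \ref{thm_main}(b) satisfies $\partial_dF_a(x)\neq0$. By the implicit function theorem, $E$ lies near $x$ on the graph of a $C^{m,\alpha}$ function. Countably many such neighborhoods suffice, and we let $\varepsilon$ tend to zero.
\end{proof}

\section{The Pyramid and Out-of-Sample Data}\label{sec_pyramid}

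One nested family of submanifolds is nearly optimal in all dimensionalities at once.

\begin{corollary}[On the pyramid]\label{cor_pyramid}
In each of the classes $C^{m,\alpha}$ and $C^\infty$, the supremum of $\mu(M)$ over all $k$-dimensional submanifolds $M$ equals $\mu(S_k)$. For every $\varepsilon>0$, there are submanifolds $M_0\subseteq M_1\subseteq\dots\subseteq M_{d-1}$, possibly empty, with $\dim M_k=k$ and $\mu(M_k)>\mu(S_k)-\varepsilon$ for every $k$.
\end{corollary}

\begin{proof}
The submanifolds \eqref{eq_Mk} are nested, and $M_k$ contains $E\cap S_k$. The upper bound is Theorem \ref{thm_main}(c).
\end{proof}

The same number describes finite datasets, even when the submanifold is chosen after the data are seen. Let $\alpha>0$ and $L\ge1$. Consider the maps $F:\R^d\to\R^{d-k}$ whose derivatives of orders $0,\dots,m$ are bounded by $L$ and whose derivatives of order $m$ have $\alpha$-H\"older constant at most $L$. For such a map, put
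\[
Z_L(F):=\{z\in\R^d: F(z)=0,\ \det(DF(z)\,DF(z)^\top)\ge1/L\}.
\]
Let $\varphi_n(L)$ be the largest fraction of $n$ independent samples from $\mu$ which lies in one set $Z_L(F)$.

\begin{corollary}[On large datasets]
Almost surely,
\[
\lim_{L\to\infty}\liminf_{n\to\infty}\varphi_n(L)=\lim_{L\to\infty}\limsup_{n\to\infty}\varphi_n(L)=\mu(S_k).
\]
\end{corollary}

\begin{proof}
For $F=(F_1,\dots,F_{d-k})$ from Theorem \ref{thm_main}(b), the sets $Z_L(F)$ increase to $M_k$. The law of large numbers gives the lower bound.

For the upper bound, the empirical measures almost surely converge weakly to $\mu$. Fix $L$, and let $F^{(n)}$ attain $\varphi_n(L)$. Pass to a subsequence which realizes the upper limit and along which $F^{(n)}$ converges locally in $C^1$ to a map $F$ with the same bounds. For every $\delta>0$, the closed set
\[
\{z:\dist(z,Z_L(F))\le\delta\}\cup\{z:|z|\ge1/\delta\}
\]
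eventually contains $Z_L(F^{(n)})$. Weak convergence, followed by $\delta\to0$, gives $\limsup_n\varphi_n(L)\le\mu(Z_L(F))$. This is at most $\mu(S_k)$, because $Z_L(F)$ lies in a $k$-dimensional submanifold.
\end{proof}

\section{Discussions on What Hyperspheres Alone Detect}\label{sec_disc}

\subsection{Discussion on the Dimensionality of Data}

By Proposition \ref{prop_rounds}, the first round alone guarantees no H\"older continuity of the normal. That example has Hausdorff dimension zero. For data of larger dimensionality, part of the smoothness is recovered.

\begin{theorem}[On the sharp smoothness after one round]\label{thm_sharp}
Let $1\le k\le d-1$, $0<\gamma\le1$, and $\alpha_*:=2\gamma/(1+\gamma)$. Let $T_1$ be formed in the class $C^{1,1}$, and consider the conditions
\begin{equation}\label{eq_hyp}
\dim T_1(x)\le k,\qquad\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}\ge k-1+\gamma\qquad\text{for a.e.\ }x .
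\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq_hyp} holds, then $\mu$ satisfies the manifold hypothesis with dimensionality $k$ in the class $C^{1,\alpha}$ for every $\alpha<\alpha_*$.
\item[(b)] If $k\ge2$, there is a measure which satisfies \eqref{eq_hyp} and vanishes on every $k$-dimensional $C^{1,\alpha_*}$ submanifold.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume $\alpha>0$. The inequality $\alpha<\alpha_*$ means $\alpha<(2-\alpha)\gamma$. Choose $\gamma'\in(0,\gamma)$ and $\eta>0$ with
\begin{equation}\label{eq_gap}
\alpha+\eta<(2-\alpha)\gamma' .
\end{equation}
Choose a Borel field of $k$-dimensional spaces $L(x)$ which contain $T_1(x)$ a.e., and let $\pi_x$ be the orthogonal projection onto $L(x)$. For large $\lambda$, there is a Borel set $E_0$ of nearly full measure with the following two properties. First, $\mu(B(x,r))\le\lambda r^{k-1+\gamma'}$ for all $x\in E_0$ and $r>0$. Second, for a.e.\ $x\in E_0$, the complement of
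\[
W_x:=\{z\in E_0:\dist(z-x,L(x))\le\lambda|z-x|^2\}
\]
is thin at $x$. By Egorov's theorem, the thinness is uniform for $x$ in a compact set $E\subseteq E_0$ of nearly full measure.

We claim that, for a.e.\ $x\in E$, we have $\|\pi_x-\pi_y\|\le|x-y|^\alpha$ for all $y\in E$ close enough to $x$. Granting this, consider the bundle which equals $\{\nu\cdot(\xi-x):\nu\perp L(x)\}$ on $E$ and zero elsewhere. It is stable in the class $C^{1,\alpha}$. Then Lemma \ref{lem_refine}(iii) and Theorem \ref{thm_main} prove (a).

Suppose the claim fails at $x$. Then there are $y\in E$, with $r:=|x-y|$ arbitrarily small, such that $\|\pi_x-\pi_y\|>\theta:=r^\alpha$. Outside a null set of points $x$, we derive incompatible bounds for $\mu(B(x,2r))$.

\emph{Step 1: Concentration near a $(k-1)$-plane.}
For $R\ge2r$, the ball $B(x,R)$ is a window at both $x$ and $y$. So, uniformly as $R\to0$, all but a fraction $o(1)$ of its mass lies in $W_x\cap W_y$. There is a unit vector $\nu\perp L(y)$ with $|\pi_x\nu|>\theta$. If $v$ is the difference of two points of $W_x\cap W_y\cap B(x,R)$, then $|v-\pi_xv|\le CR^2$ and $|\nu\cdot v|\le CR^2$. Hence $|\pi_x\nu\cdot v|\le CR^2$. It follows that
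\begin{equation}\label{eq_slab}
W_x\cap W_y\cap B(x,R)\text{ lies within }CR^2/\theta\text{ of an affine $(k-1)$-plane.}
\end{equation}

\emph{Step 2: The upper bound.}
Take $R=2r$ and put $w:=r^2/\theta=r^{2-\alpha}$. The set in \eqref{eq_slab} is covered by $C(r/w)^{k-1}$ balls of radius $w$ centered in $E_0$. Therefore
\begin{equation}\label{eq_upper}
\mu(B(x,2r))\le C(r/w)^{k-1}w^{k-1+\gamma'}=Cr^{k-1+(2-\alpha)\gamma'}.
\end{equation}

\emph{Step 3: The lower bound.}
We use local entropy averages, in the manner of \cite{HS}. Fix a large integer $b\ge d$. By Fubini's theorem, we can translate the $b$-adic grid so that the digits of each coordinate of a.e.\ $x$ are equidistributed. Let $Q_i(x)$ be the half-open grid cube of side $b^{-i}$ which contains $x$. Note that $Q_i(x)\subseteq B(x,b^{1-i})$. Let $h_i(x)\le d\log b$ be the entropy of the normalized masses of the $b^d$ children of $Q_i(x)$. The functions
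\[
\log\frac{\mu(Q_i(x))}{\mu(Q_{i+1}(x))}-h_i(x)
\]
are martingale differences and are bounded in $L^2(\mu)$. By the strong law for martingales, for a.e.\ $x$,
\begin{equation}\label{eq_entropy}
-\log\mu(Q_n(x))=\sum_{i<n}h_i(x)+o(n).
\end{equation}
In particular, $\mu(B(x,b^{-n}))\ge b^{-dn-o(n)}$.

Given $K>1$, call $i$ \emph{good} if $\mu(B(x,b^{1-i}))\le K\mu(Q_i(x))$. By equidistribution, the inclusion $B(x,b^{-1-i})\subseteq Q_i(x)$ fails with upper frequency at most $2d/b$. The ratios $\mu(B(x,b^{1-i}))/\mu(B(x,b^{-1-i}))$ are at least one, and their product over $i<n$ is at most $b^{2dn+o(n)}$. Hence the indices which are not good have upper frequency at most $2d/b+2d\log b/\log K$.

Let $i$ be good and put $R=b^{1-i}$. Suppose that all but a fraction $o(1)$ of the mass of $B(x,R)$ lies within $b^{-1-i}$ of an affine $j$-plane. Then all but a fraction $o(1)$ of the mass of $Q_i(x)$ lies in at most $C_db^j$ children. Consequently,
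\[
h_i(x)\le j\log b+\log C_d+o(1).
\]
Using $W_x$, this applies with $j=k$ to all large good $i$. By Step 1, it applies with $j=k-1$ to the good $i$ for which $2r\le R\le\theta/(Cb^2)$.

Let $n$ be the least integer with $b^{1-n}\le2r$. If $b$ and then $K$ were chosen large enough in terms of $d$ and $\eta$, then \eqref{eq_entropy} gives, for small $r$,
\[
-\log\mu(B(x,2r))\le k\log(1/r)-\log(\theta/r)+\eta\log(1/r).
\]
That is, $\mu(B(x,2r))\ge r^{k-1+\alpha+\eta}$. By \eqref{eq_gap}, this contradicts \eqref{eq_upper} for small $r$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose integers $b_j$ and put
\[
a_j:=\lfloor\alpha_*b_j\rfloor-2j,\qquad c_j:=2b_j-a_j,\qquad\theta_j:=2^{-a_j-j}.
\]
Let $b_j$ grow so fast that $a_1>0$, $c_{j-1}<a_j$, and $(c_{j-1}+j)/b_j\to0$. Let $u=\sum_iu_i2^{-i}$ and $v=\sum_iv_i2^{-i}$ have independent fair binary digits, except that $u_i=0$ for $a_j<i\le c_j$ and $v_{b_j+1}=0$, for every $j$. Put
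\[
u^{(j)}:=\sum_{i>c_j}u_i2^{-i},\qquad f_j(u,v):=\theta_jv_{b_j}u^{(j)},\qquad f:=\sum_jf_j,\qquad p(v):=\sum_j\theta_jv_{b_j}.
\]
Let $z$ be independent of $(u,v)$ and uniform in $[0,1]^{k-2}$. Let $\mu$ be the law of $x=(u,v,z,f(u,v))\in\R^{k+1}\subseteq\R^d$.

Since $a_j/c_j\to\alpha_*/(2-\alpha_*)=\gamma$, at least $(\gamma-o(1))n$ of the first $n$ digits of $u$ are free. For $v$, the number is $n-o(n)$. Hence $\mu(B(x,r))\le r^{k-1+\gamma-o(1)}$ uniformly in $x$. This gives the second condition in \eqref{eq_hyp}, and it shows that $\mu$ vanishes on $(k-1)$-dimensional $C^1$ submanifolds.

For two points $x,x'$ of the support, put $\Delta_j:=f_j(u',v')-f_j(u,v)-\theta_jv_{b_j}(u'-u)$. There are two cases.
\begin{itemize}
\item Suppose $u$ and $u'$ differ in their first $a_j$ digits. Then $|u-u'|\ge2^{-a_j-1}\ge2^{-c_j}$, so $|\Delta_j|\le2\theta_j|u-u'|\le4\cdot2^{-j}|u-u'|^2$.
\item Otherwise, $\Delta_j=\theta_j(v'_{b_j}-v_{b_j})(u')^{(j)}$. If this is nonzero, then $|v-v'|\ge2^{-b_j-1}$, so $|\Delta_j|\le\theta_j2^{-c_j}\le4\cdot2^{-j}|v-v'|^2$.
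\end{itemize}
Let $L(x)$ be the graph of the linear function on $\R^k$ with gradient $(p(v),0,\dots,0)$. Summing over $j$ gives $\dist(x'-x,L(x))\le4|x'-x|^2$. Hence $T_1(x)\subseteq L(x)$, which is the first condition in \eqref{eq_hyp}.

Suppose $\mu(M)>0$ for a $k$-dimensional $C^{1,\alpha_*}$ submanifold $M$, and let $T$ be formed in the class $C^1$. As $L$ is continuous on the support, its normals define a stable bundle in that class. So $T\subseteq L$ a.e. By Theorem \ref{thm_main}, we also have $\dim T\ge k$ a.e., and $T(x)\subseteq T_xM$ a.e.\ on $M$. Therefore $L(x)=T_xM$ a.e.\ on $M$. Thus $p$ is an $\alpha_*$-H\"older function of $x$ on some Borel set $A$ of positive measure.

Changing the digit $v_{b_j}$ preserves $\mu$. Approximating $A$ by sets which depend only on $z$ and finitely many digits, we see that, for large $j$, the set $A$ contains two points which differ only in this digit. Their distance is at most $2^{1-b_j}$, and their values of $p$ differ by $\theta_j\ge2^j2^{-\alpha_*b_j}$. This is a contradiction.
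\end{proof}

\subsection{Discussion on Nearest Neighbors}

The hyperspheres of \cite{GKC} come from a point and its $d$ nearest neighbors. The neighbors are then contracted toward the point, which only rescales the hypersphere. Nearest neighbors are samples from a \emph{centered} ball. We show that centered balls cannot replace windows. A related failure of centered balls, for cones and Lipschitz graphs, was found in \cite{CKRS}.

\begin{proposition}[On nearest neighbors]
There is a probability measure $\mu$ on $\R^2$ with the following properties.
\begin{enumerate}
\item[(a)] Every one-dimensional $C^{1,1}$ submanifold has measure zero.
\item[(b)] If windows are replaced by centered balls, then the normal $(0,1)$ survives all rounds in the class $C^{1,1}$, at every point of the support.
\item[(c)] For every $x$ in the support, the curvature of the circle through $x$ and its two nearest neighbors among $n$ independent samples tends to zero in probability.
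\end{enumerate}
\end{proposition}

\begin{proof}
Choose nondecreasing integers $q_j\ge2$ which tend to infinity so slowly that $\sum_jq_j^{-q_j}=\infty$. Let $r_1=1/100$, and choose $r_{j+1}>0$ with $q_{j+1}r_{j+1}\le r_j^3$. Take independent digits $a_j\in\{\pm1,\dots,\pm q_j\}$, where the probability of the value $a$ is proportional to $q_j^{|a|}$. Let $\mu$ be the law of
\[
x=\sum_j\big(a_jr_j,\ \sgn(a_j)\,q_jr_j^2\big).
\]
A \emph{cell} of stage $j$ is a set of points with given first $j$ digits. Its diameter is at most $8r_j^3$. Let $C_j(x)$ be the cell of stage $j$ which contains $x$.

(a) In a cell of stage $j-1$, take three points whose $j$-th digits are $-1$, $1$, and $2$. The circle through them has curvature $(2/3+o(1))q_j$. On a compact piece $\Gamma$ of a $C^{1,1}$ graph, in any orthonormal coordinates, the circles through three points have bounded curvature. So, for large $j$, the set $\Gamma$ misses at least one of these three subcells in every cell of stage $j-1$. Each of them has relative mass at least $q_j^{-q_j}/2$. As these numbers have infinite sum, $\mu(\Gamma)=0$. Countably many such pieces cover the submanifold.

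(b) Suppose that the digits of $x$ and $y$ first differ at stage $j$. Call $y$ \emph{bad} for $x$ if their $j$-th digits have opposite signs and $|a_j(y)|<q_j$. If $y$ is not bad, the second coordinates of $x$ and $y$ differ by $O(r_j+1/q_j)|x-y|^2$. It remains to show that bad points make up a vanishing fraction of $B=B(x,\rho)$ as $\rho\to0$. Then $(0,1)$ survives the first round everywhere, and hence it survives all rounds.

Consider a stage $i$. By symmetry, assume $a_i(x)=a\ge1$. Suppose that $B$ meets the subcell of $C_{i-1}(x)$ with digit $-b$, where $1\le b<q_i$. Then $B$ contains the subcell with digit $b+1$, because $|b+1-a|\le a+b-1$. That subcell is $q_i$ times heavier. So the bad points of $B$ which first differ from $x$ at stage $i$ have mass at most $\mu(B\cap C_{i-1}(x))/q_i$.

Let $j$ be the first stage at which some point of the support in $B$ differs from $x$. Then $C_j(x)\subseteq B$, and the masses of the cells $C_i(x)$ at least halve at every stage. Summing over $i\ge j$, the bad points of $B$ have mass at most $3\mu(B)/q_j$. As $\rho\to0$, we have $j\to\infty$.

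(c) By (a), circles have measure zero, so there are almost surely no ties. Given the distance $\rho$ to the third nearest neighbor, the two nearest neighbors, taken in random order, are independent samples from $\mu$ conditioned on $B(x,\rho)$. As $\rho\to0$ almost surely, the proof of (b) shows that neither is bad, with probability tending to one.

Assume that neither is bad, and let $j$ be the first stage at which the three points do not all have the same digit. A side of their triangle whose endpoints first differ at a later stage has slope $O(r_j^3)$. If the three $j$-th digits have the same sign, then all sides have slope $O(r_j^2)$, and the longest side has length at least $r_j/2$. Otherwise, every neighbor whose sign is opposite to that of $x$ has digit $\pm q_j$. Then all sides have slope $O(r_j)$, and the longest side has length at least $q_jr_j$. The curvature of the circle is twice the sine of an angle divided by the opposite side. In the two cases, it is therefore $O(r_j)$ and $O(1/q_j)$. Both tend to zero.
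\end{proof}

\section{Conclusion}\label{sec_concl}

We characterized the distributions which lie on smooth submanifolds, for every dimensionality and for the classes $C^m$, $C^{m,\alpha}$, and $C^\infty$. Osculating hypersurfaces decide the question once they are measured in windows and compared with those of their neighbors. The resulting spaces $T(x)$ give the exact proportion of the data which $k$-dimensional submanifolds can capture. Without the comparison, hyperspheres yield the sharp H\"older threshold $2\gamma/(1+\gamma)$. Without the windows, they can fail in the plane.

The criterion is asymptotic and gives no rate for a finite sample. We have not determined the least number of rounds. For $m=1$ and $\alpha>0$, it is $d-1$ or $d$.

\begin{thebibliography}{99}

\bibitem{AS} G. Anzellotti and R. Serapioni, \emph{$C^k$-rectifiable sets}, J. Reine Angew. Math. 453 (1994), 1--20.

\bibitem{Bad} M. Badger, \emph{Generalized rectifiability of measures and the identification problem}, Complex Anal. Synerg. 5 (2019), article 2.

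\bibitem{BN} M. Badger and L. Naples, \emph{Radon measures and Lipschitz graphs}, Bull. Lond. Math. Soc. 53 (2021), 921--936.

\bibitem{BS} M. Badger and R. Schul, \emph{Multiscale analysis of 1-rectifiable measures II: characterizations}, Anal. Geom. Metr. Spaces 5 (2017), 1--39.

\bibitem{BMP} E. Bierstone, P. D. Milman, and W. Paw{\l}ucki, \emph{Differentiable functions defined in closed sets. A problem of Whitney}, Invent. Math. 151 (2003), 329--352.

\bibitem{CKRS} M. Cs\"ornyei, A. K\"aenm\"aki, T. Rajala, and V. Suomala, \emph{Upper conical density results for general measures on $\R^n$}, Proc. Edinb. Math. Soc. 53 (2010), 311--331.

\bibitem{DI} G. Del Nin and K. O. Idu, \emph{Geometric criteria for $C^{1,\alpha}$-rectifiability}, J. Lond. Math. Soc. 105 (2022), 445--468.

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{Fef} C. Fefferman, \emph{Whitney's extension problem for $C^m$}, Ann. of Math. 164 (2006), 313--359.

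\bibitem{FMN} C. Fefferman, S. Mitter, and H. Narayanan, \emph{Testing the manifold hypothesis}, J. Amer. Math. Soc. 29 (2016), 983--1049.

\bibitem{FL} I. Fonseca and G. Leoni, \emph{Modern Methods in the Calculus of Variations: $L^p$ Spaces}, Springer, 2007.

\bibitem{Ghi} S. Ghinassi, \emph{Sufficient conditions for $C^{1,\alpha}$ parametrization and rectifiability}, Ann. Acad. Sci. Fenn. Math. 45 (2020), 1065--1094.

\bibitem{GKC} B. Ghojogh, F. Karray, and M. Crowley, \emph{On manifold hypothesis: hypersurface submanifold embedding using osculating hyperspheres}, arXiv:2202.01619, 2022.

\bibitem{Gla} G. Glaeser, \emph{\'Etude de quelques alg\`ebres tayloriennes}, J. Analyse Math. 6 (1958), 1--124.

\bibitem{Hir} H. Hironaka, \emph{Resolution of singularities of an algebraic variety over a field of characteristic zero I, II}, Ann. of Math. 79 (1964), 109--326.

\bibitem{HS} M. Hochman and P. Shmerkin, \emph{Local entropy averages and projections of fractal measures}, Ann. of Math. 175 (2012), 1001--1059.

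\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kol} S. Kolasi\'nski, \emph{Higher order rectifiability of measures via averaged discrete curvatures}, Rev. Mat. Iberoam. 33 (2017), 861--884.

\bibitem{LT} F.-C. Liu and W.-S. Tai, \emph{Approximate Taylor polynomials and differentiation of functions}, Topol. Methods Nonlinear Anal. 3 (1994), 189--196.

\bibitem{Mor} A. P. Morse, \emph{Perfect blankets}, Trans. Amer. Math. Soc. 61 (1947), 418--442.

\bibitem{ON} K. O'Neill, \emph{A Whitney extension problem for manifolds}, arXiv:2310.13115, 2023.

\bibitem{San} M. Santilli, \emph{Rectifiability and approximate differentiability of higher order for sets}, Indiana Univ. Math. J. 68 (2019), 1013--1046.

\bibitem{Ste} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{Whi34} H. Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc. 36 (1934), 63--89.

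\bibitem{Whi51} H. Whitney, \emph{On totally differentiable and smooth functions}, Pacific J. Math. 1 (1951), 143--159.

\end{thebibliography}

\end{document}
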